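# Minimax Rates for Likelihood-free Off-policy Evaluation with Repeated Responses and Unrelated Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport-based evaluation of a large language model (LLM) avoids likelihoods by matching prompt–response pairs in an embedding space. Its guarantees depend on the dimension of the prompts, although only the responses are shifted. We determine what is possible with no regularity across prompts. Each of $n$ prompts has $k$ independent labeled responses from an unknown behavior policy. Within a prompt, the mean of the bounded proxy residual is a $\beta$-Hölder function of a $d$-dimensional response embedding.

Under a lower mass condition, with $\beta\le1$ and $k\le n^\gamma$ for a fixed $\gamma<d/(2\beta)$, the minimax error for the average value of these prompts has order $(k\min\{k,\log n\})^{-\beta/d}$.

Suppose instead that the behavior density is $\alpha$-Hölder and bounded below, and that the target density is bounded. For $\alpha\ge\beta$ and $k$ at least a fixed positive power of $n$, the minimax error has order
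$$\max_{m\ge0}\,(nk^{m+1})^{-\frac{\beta+m\alpha}{2(\beta+m\alpha)+md}}.$$
This rate has infinitely many phase transitions. In the same model, for all $\alpha,\beta>0$, the error is $n^{-\alpha/(2\alpha+d)+o(1)}$ when $\log n\ll k\le n^{o(1)}$, and no polynomial rate is possible when $k\ll\log n$.

## 1 Introduction

Human ratings are collected for one generation of language models and are needed for the next. Off-policy evaluation (OPE) reuses them, but importance weighting requires likelihoods that black-box models do not reveal. Xiang, Zhang and Cai (2026) propose OTROPE, which corrects an LLM judge with labeled residuals weighted by optimal transport (OT). They assume that the residual is Lipschitz in a joint embedding of prompt and response. Their bound decays like the number of labels to the power $-1/d_0$, and they estimate the intrinsic dimension $d_0$ at about 24–29.

In their model both policies answer the same distribution of prompts. This suggests matching responses within a prompt, and it raises three questions. **First, can the prompts be left unrestricted?** They may range over unrelated tasks, so nothing learned about one need apply to another. **Second, can more prompts compensate for few responses?** Averaging within-prompt estimates reduces their variance but not their bias. **Third, does a smooth residual make the behavior policy irrelevant?** This is the main hope behind likelihood-free evaluation.

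Our **contributions** are three-fold.

- Conceptually, we formulate OPE with a separate unknown behavior distribution and residual function for every prompt. The prompt dimension appears in none of the rates.
- Methodologically, we construct per-prompt statistics with very small bias and large variance, and average them. One extrapolates OT estimates across subsample sizes. The other inverts the behavior density scale by scale.
- Theoretically, we prove the rates in the abstract, with lower bounds for all estimators. Under a mass condition alone, additional prompts multiply the effective number of responses by only $\min\{k,\log n\}$. With a smooth behavior density and $\log n\ll k\le n^{o(1)}$, they give a polynomial rate. Its exponent is that of estimating the behavior density, whatever the finite smoothness of the residual.

**Related Work.** Robins et al. (2008, 2009, 2017) obtain minimax rates for this type of functional from a single sample. Their rate is the case $n=1$ of Theorem 4.2, where only $m=0$ and $m=1$ matter. Robins and Ritov (1997) show that uniform consistency is impossible with unrestricted covariates and unknown propensities, which corresponds to $k=1$. Our results describe the range between these cases. Appendix A discusses further work and the sources of our techniques.

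## 2 Preliminaries

**Problem Setup.** For each prompt $x_i$, $i\le n$, we observe $k$ independent labeled responses from the behavior policy. Response $l$ has an embedding $U_{il}\in[0,1]^d$ and a residual $R_{il}\in[-1,1]$, its human label minus the score of a fixed proxy. Distances are in the sup norm. Data from different prompts are independent.

Let $P_i$ and $Q_i$ be the laws of the embedding under the behavior and target policies. We assume that the mean residual of a response is a function $r_i$ of its embedding, the same under both policies. The mean proxy score under the target needs no labels, so it remains to estimate
$$V_n=\frac1n\sum_{i=1}^n v_i,\qquad v_i=\int r_i\,dQ_i.$$
Let $\theta_i$ consist of $Q_i$ and the law of $(U_{i1},R_{i1})$. For a class $\Theta$, the minimax mean absolute error is
$$\mathfrak R_{n,k}(\Theta)=\inf_{\widehat V}\ \sup_{\theta_1,\dots,\theta_n\in\Theta}\mathbb E|\widehat V-V_n|.$$
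No relation among the $\theta_i$ is imposed. The infimum allows the $Q_i$ to be known, although our estimators only need samples to integrate against them. Corollary 4.4 treats random prompts.

Fix $\Lambda\ge2$. Constants $c,C>0$ may depend on the fixed parameters of a statement, but not on $n$ or $k$.

**Importance Sampling (IS) Estimator.** If the ratios $dQ_i/dP_i$ are known and bounded, IS has error $O((nk)^{-1/2})$. The lower bounds of Theorems 4.1–4.3 use ratios at most $2$, so they measure the cost of not knowing them.

**Within-prompt OT Estimator.** OT weights send each target sample to its nearest labeled sample (Reygner and Touboul, 2022). With one target draw per prompt, the estimator averages the residuals of the nearest responses.

## 3 Off-policy Evaluation from Repeated Responses

Both proposed estimators have the form $\widehat V=n^{-1}\sum_i\widehat v_i$. We describe one prompt and omit $i$.

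### 3.1 Toy Example

Suppose the target always gives an answer that the behavior policy gives with probability $s$. Let the residual be $1$ on that answer and $0$ elsewhere. The OT estimate has mean $1-(1-s)^k$, which is near $1$ only when $s\gg1/k$.

The mean of any statistic is a polynomial of degree at most $k$ in $s$. Such a polynomial can rise from $0$ to nearly $1$ on the scale $k^{-2}$. The corresponding statistic has exponentially large coefficients, but enough prompts average out its variance.

### 3.2 Proposed Methods

**Extrapolated transport.** Choose $L\ge1$ with $\ell=3L-2\le k$, and put $b=\lfloor k/\ell\rfloor$. With $T_L$ the Chebyshev polynomial, define
$$H(z)=\frac{1-T_L(z)}{1-z},\qquad G(z)=\frac{\int_0^zH^3}{\int_0^1H^3}=\sum_{j=1}^{\ell}g_jz^j.$$
Draw one $u\sim Q$. Let $N_j$ index its nearest neighbor among the first $jb$ responses, breaking ties by independent uniform marks. Set
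$$\widehat v=\sum_{j=1}^{\ell}g_jR_{N_j}.\tag{1}$$
For $L=1$ this is within-prompt OT.

**Multiscale inversion.** Let $\nu$ be a known measure with Lebesgue density in $[1/\Lambda,\Lambda]$. Put $p=dP/d\nu$ and $f=pr$, and let $\alpha$ be the smoothness of $p$. Let $K_j$ be the kernel of the $L^2(\nu)$ projection onto piecewise polynomials of degree at most $\lceil\alpha\rceil$ on dyadic cubes of side $2^{-j}$. For a base level $j_*$, put $D_{j_*}=K_{j_*}$ and $D_j=K_j-K_{j-1}$ for $j>j_*$.

From half of the responses, form a projection estimate of $p$, clip it to $[1/\Lambda,\Lambda]$, and call its reciprocal $w$. Define
$$F_j(u)=w(u)\,\mathbb E[D_j(u,U)R],\qquad \Delta_j(u)=\mathbf 1\{j=j_*\}-w(u)\,\mathbb E[D_j(u,U)].$$
Then $\sum_jF_j=wf$ and $\sum_j\Delta_j=1-wp$. If $\sum_j\|\Delta_j\|_\infty<1$, the geometric series gives
$$v=\sum_{m\ge0}\ \sum_{j_0,\dots,j_m\ge j_*}\int F_{j_0}\Delta_{j_1}\cdots\Delta_{j_m}\,dQ.\tag{2}$$
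Split the other responses into blocks $0,1,\dots$ of size $b$. The estimator keeps finitely many terms of (2), specified in Appendix B.4, and replaces the expectation in factor $l$ by the average over block $l$. Given $w$, each retained term is estimated without bias.

## 4 Theoretical Results

### 4.1 Limitation of Within-prompt Transport

We first impose the Hölder and mass conditions of transport-based evaluation separately on each prompt.

**Assumption 1 (Lower Mass).** For a fixed $\beta\in(0,1]$, $|r(u)-r(u')|\le\Lambda\|u-u'\|^\beta$. Also, $P(B(u,h))\ge h^d/\Lambda$ for all $u\in\operatorname{supp}Q$ and $0<h\le1$.

Call this class $\mathcal M$.

**Proposition 1.** *If every $\widehat v_i$ is a convex combination of $R_{i1},\dots,R_{ik}$, the worst-case error over $\mathcal M$ is at least $\frac12(2k)^{-\beta/d}$ for every $n$.*

To see this, take $P$ uniform, $Q=\delta_0$ and $R=\|U\|^\beta$. Then $v=0$ and $\widehat v\ge\min_l\|U_l\|^\beta$. With probability at least $1/2$, all $k$ responses have norm above $(2k)^{-1/d}$.

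### 4.2 Minimax Rate under the Mass Condition

**Theorem 4.1 (Mass Condition).** *Under Assumption 1:*

*(a) The average of the statistics (1) has error at most $C(kL)^{-\beta/d}+C^Ln^{-1/2}$, with $C$ independent of $L$.*

*(b) There is a constant $n_0$ such that, for $n\ge n_0$ and all $k\ge1$,*
$$\mathfrak R_{n,k}(\mathcal M)\ge c\,\big(k\min\{k,\log(nk)\}\big)^{-\beta/d}.$$
*This holds even with noiseless labels, uniform $Q_i$ and $dQ_i/dP_i\le2$.*

*Consequently, for fixed $\gamma<d/(2\beta)$, $n\ge n_0$ and $k\le n^\gamma$,*
$$\mathfrak R_{n,k}(\mathcal M)\asymp\big(k\min\{k,\log n\}\big)^{-\beta/d}.\tag{3}$$

With enough prompts, $k$ responses therefore achieve the order of bias that OT achieves with $k^2$. No number of prompts gives a smaller order.

### 4.3 Minimax Rate under a Smooth Behavior Policy

**Assumption 2 (Smooth Behavior).** For fixed $\alpha,\beta>0$, the density $p=dP/d\nu$ satisfies $p\ge1/\Lambda$ and $\|p\|_{C^\alpha}\le\Lambda$. Also, $\|r\|_{C^\beta}\le\Lambda$, and $Q$ has Lebesgue density at most $\Lambda$.

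Here $C^s$ is the usual Hölder space, whose norm includes the sup norm. The known reference measure $\nu$ is part of $\theta$. Taking $\nu$ uniform models a smooth behavior density. Taking $\nu=Q$, when $Q$ is known and bounded below, models a smooth likelihood ratio. Our lower bounds take both uniform and so cover either choice.

Call this class $\mathcal S$. For integers $m\ge0$, put
$$s_m=\beta+m\alpha,\qquad \varepsilon_m=(nk^{m+1})^{-s_m/(2s_m+md)}.$$
In particular, $\varepsilon_0=(nk)^{-1/2}$.

**Theorem 4.2 (Smooth Behavior).** *Under Assumption 2, suppose $\alpha\ge\beta$ and fix $\kappa>0$. For all $n\ge1$ and $k\ge n^\kappa$,*
$$\mathfrak R_{n,k}(\mathcal S)\asymp\max_{m\ge0}\varepsilon_m.\tag{4}$$
*For each fixed $m$, the lower bound $\mathfrak R_{n,k}(\mathcal S)\ge c_m\varepsilon_m$ holds for all $\alpha,\beta>0$ and all $n,k\ge1$.*

The term $\varepsilon_m$ comes from a perturbation that is invisible until $m+1$ responses to one prompt fall close together.

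For $k\asymp n^\kappa$, the exponent of $1/n$ in (4) is
$$\min_{m\ge0}\ \frac{(1+(m+1)\kappa)\,s_m}{2s_m+md}.$$
The intercepts of these lines decrease strictly to $\alpha/(2\alpha+d)$. The minimizing $m$ therefore tends to infinity as $\kappa\downarrow0$, and there are infinitely many transitions. For $\alpha=\beta=1$ and $d=4$, the first regimes are:

| Range of $\kappa$ | Minimizing $m$ | Exponent |
|---|---|---|
| $\kappa\ge1/4$ | 1 | $(1+2\kappa)/4$ |
| $1/11\le\kappa\le1/4$ | 2 | $3(1+3\kappa)/14$ |
| $1/21\le\kappa\le1/11$ | 3 | $(1+4\kappa)/5$ |

**Theorem 4.3 (Few Responses).** *Under Assumption 2, for any $\alpha,\beta>0$:*

*(a) For every $\eta>0$ there is $A$ such that $k\ge A\log n$ implies $\mathfrak R_{n,k}(\mathcal S)\le Cn^{-\alpha/(2\alpha+d)+\eta}$.*

*(b) If $n\to\infty$, $k/\log n\to\infty$ and $k=n^{o(1)}$, then $\mathfrak R_{n,k}(\mathcal S)=n^{-\alpha/(2\alpha+d)+o(1)}$.*

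*(c) For all $n$ and $k$, $\mathfrak R_{n,k}(\mathcal S)\ge e^{-Ck}-n^{-1/2}$. Hence no polynomial rate is possible if $k=o(\log n)$.*

The exponent in (b) does not involve $\beta$. In this regime a smoother residual cannot compensate for a rough behavior policy.

**Corollary 4.4 (Random Prompts).** *Let the prompts be independent and uniform on $[0,1]$, and let $x\mapsto\theta_x$ be any measurable map into the class. For estimating $\mathbb E\,v(\theta_x)$, the rates (3) and (4) hold under the same conditions with $n^{-1/2}$ added. Theorem 4.3 holds unchanged.*

## 5 Conclusion and Limitation

Repeated responses remove the need for any geometry on prompts. The resulting accuracy depends sharply on the regularity of the unknown behavior policy.

The results require conditionally independent responses and an embedding that determines the mean residual. They complement the guarantees of OTROPE, which needs one response per prompt but borrows across prompts. Multiscale inversion uses known smoothness, and the constants are not optimized. We report no experiments. We do not determine the exact rate for $\alpha<\beta$ with polynomially large $k$, or the exact exponent when $k\asymp\log n$.

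## Appendix A: Related Work

**Off-policy evaluation and matching.** Reygner and Touboul (2022) and Viel (2026) study matching for a single source–target pair. Ma et al. (2021) use Chebyshev polynomials for finite-armed OPE with a lower bound on the behavior probabilities. Demirkaya et al. (2024) reduce nearest-neighbor bias by combining subsample sizes. Estimator (1) combines that idea with polynomial constructions for unseen mass, as in Wu and Yang (2019).

**Many small samples.** Chernozhukov et al. (2013) and Lee and Weidner (2021) bound effects of discrete treatments from limited repetition. Tian et al. (2017) and Vinayak et al. (2019) estimate a population of coin biases, where a transition at $k\asymp\log n$ also occurs. Here each unit carries two unknown functions, and we seek the joint minimax rate in $n$ and $k$.

**Nonlinear functionals.** Truncated multiscale expansions go back to Kerkyacharian and Picard (1996) and Robins et al. (2008); see also Liu et al. (2017). Estimating factors on separate blocks follows Newey and Robins (2018). The random perturbations in B.5 develop those of Birgé and Massart (1995) and Robins et al. (2009).

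**Dual polynomials.** Lemma B.2 is a variant of Špalek's (2008) construction. The removal of inadmissible parameters in B.3 is modeled on Bun et al. (2018).

## Appendix B: Theoretical Analysis

### B.1 A Testing Bound

For a signed measure $\mu$ on parameters, let $\mathbb P_\mu$ be the corresponding mixture of the laws of one prompt's data. The norm of a measure is its total mass of variation.

**Lemma B.1.** *Let $\pi_\pm$ be priors sharing the same $Q$ and $\nu$, under which $v$ has means $\pm\bar v$ and variance at most $\varsigma^2$. If $\mathrm{TV}(\mathbb P_{\pi_+}^{\otimes n},\mathbb P_{\pi_-}^{\otimes n})\le1/2$, then $\mathfrak R_{n,k}\ge|\bar v|/2-\varsigma/\sqrt n$.*

*Proof.* Draw the $\theta_i$ independently from either prior. Every estimator satisfies
$$\mathbb E_+|\widehat V-\bar v|+\mathbb E_-|\widehat V+\bar v|\ge2|\bar v|(1-\mathrm{TV})\ge|\bar v|.$$
Also $\mathbb E_\pm|V_n\mp\bar v|\le\varsigma/\sqrt n$. The triangle inequality finishes the proof. ∎

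### B.2 Proof of Theorem 4.1(a) and the Upper Bound in (3)

For $z=\cos\vartheta$, we have $H(z)=\sin^2(L\vartheta/2)/\sin^2(\vartheta/2)$. Hence $0\le H\le\min\{L^2,2/(1-z)\}$ on $[0,1]$, and $H\ge4L^2/\pi^2$ when $1-z\le L^{-2}$. These bounds give
$$\int_0^1H^3\ge cL^4,\qquad \int_0^1(-\log z)H^3\,dz\le CL^2.$$
Thus $G'$ is a probability density with $\int(-\log z)G'\le CL^{-2}$.

The absolute values of the coefficients of $T_L$ sum to at most $3^L$. The coefficients of $H$ are partial sums of those of $1-T_L$. Therefore $|\widehat v|\le\sum_j|g_j|\le C^L$, which gives the variance term.

Fix the target draw $u$. Let $S$ be the randomized probability integral transform of $\|U-u\|$, formed with the tie-breaking mark. It is uniform, and $N_j$ minimizes it among the first $jb$ responses. The mass condition gives $S\ge\|U-u\|^d/\Lambda$. Hence $\phi(s)=\mathbb E[R\mid S=s]$ satisfies $|\phi(s)-r(u)|\le Cs^{\beta/d}$ almost everywhere.

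The variable $(1-S_{N_j})^b$ has distribution function $z^j$, so
$$\mathbb E[\widehat v\mid u]=\int_0^1\phi(1-z^{1/b})\,G'(z)\,dz.$$
Since $1-z^{1/b}\le(-\log z)/b$ and $\beta/d\le1$, Jensen's inequality bounds the bias by $C(bL^2)^{-\beta/d}\le C'(kL)^{-\beta/d}$. This proves (a).

For (3), take $L=\max\{1,\lfloor\min(k/3,\eta\log n)\rfloor\}$. Since $\gamma\beta/d<1/2$, a small fixed $\eta$ makes $C^Ln^{-1/2}$ at most a constant times $(k\log n)^{-\beta/d}$. ∎

### B.3 Proof of Theorem 4.1(b)

**Lemma B.2.** *For every integer $L\ge2$ there is a finitely supported random pair $(\zeta,t)\in\{\pm1\}\times[1,L^2]$ with*
$$\mathbb E\zeta\ge c,\qquad \mathbb E\zeta t^l=0\quad(1\le l\le L),\qquad \mathbb Ee^{t/(2L)}\le1+C_0/L,$$
*where $c$ and $C_0$ are absolute constants.*

*Proof.* Use the nodes $\{1,4,\dots,L^2\}\cup\{2,3\}$. Their Lagrange coefficients at zero are $\lambda_t=\prod_{t'\ne t}t'/(t'-t)$. They satisfy $\sum_t\lambda_t=1$ and $\sum_t\lambda_tt^l=0$ for $1\le l\le L$. Moreover,
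$$\prod_{l\le L,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(L!)^2}{(L-i)!(L+i)!}\le2e^{-i^2/(2L)}.$$
At $t=i^2$, the two additional nodes contribute a factor at most $Ci^{-4}$. The coefficients at $2$ and $3$ are bounded because $\prod_{l\ge2}(1-3/l^2)^{-1}$ converges. Hence $|\lambda_t|\le Ct^{-2}e^{-t/(2L)}$ at every node, and $Z=\sum_t|\lambda_t|\in[1,C]$.

Give $t$ probability $|\lambda_t|/Z$, and set $\zeta=\operatorname{sign}\lambda_t$. The first two claims follow. The third follows from $e^y-1\le ye^y$ and the boundedness of $\sum_t1/t$ over the nodes. ∎

**The family.** Put $c_1=\min\{1/4,2^{-d},1/(8C_0)\}$ and $A=\max\{16,1/c_1\}$. For $L\ge2$, let
$$a=\frac1{2AkL},\qquad M=\lfloor c_1/a\rfloor.$$
Choose disjoint cubes $B_1,\dots,B_M\subset[0,1]^d$ of volume $a$, and let $Q$ be uniform.

Given signs $\zeta_j$ and numbers $t_j\ge1$, put $S=a\sum_jt_j$. On $B_j$, let the behavior density be $t_j$ and let $R=\zeta_j\operatorname{dist}(U,B_j^c)^\beta$. Elsewhere, let the density be $(1-S)/(1-Ma)$ and let $R=0$.

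Call the parameter *admissible* if $S\le1/2$. Its density is then at least $1/2$, so it belongs to $\mathcal M$. For other parameters the same formula defines a signed data law. In all cases,
$$v=c_2\,a^{1+\beta/d}\sum_j\zeta_j$$
for a constant $c_2>0$.

Let $\mu$ draw the pairs $(\zeta_j,t_j)$ independently from Lemma B.2. Then $\int v\,d\mu\ge ca^{\beta/d}$ and $|v|\le Ca^{\beta/d}$. Also $\mathbb Ee^{AkS}\le e^{C_0M/L}\le e^{Ak/4}$, so
$$\mathbb E\big[e^{8kS}\mathbf 1\{S>1/2\}\big]\le e^{-(A-8)k/2}\,e^{Ak/4}\le1.\tag{5}$$
A bar over a measure will denote reversal of all signs.

**Indistinguishability.** We claim that
$$\|\mathbb P_\mu-\mathbb P_{\bar\mu}\|\le4Me^{-L},\quad\text{and the difference vanishes if }L\ge k.\tag{6}$$
Reverse the signs one at a time. At step $j$, condition on the other pairs and put $S'=S-at_j$. Let $\Psi(y)$ be the difference between the data laws with signs $+$ and $-$ on $B_j$, when that cube has mass $y$. The change at this step is $\mathbb E[\zeta_j\Psi(at_j)]$.

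The function $\Psi$ is a measure-valued polynomial of degree at most $k$, with $\Psi(0)=0$. By Lemma B.2, its terms of degree at most $L$ contribute nothing. This settles the case $L\ge k$.

For complex $|y|=L/k$, the one-response law has norm at most $\max\{1,2S'-1\}+2L/k$. Thus
$$\|\Psi(y)\|\le2\max\{1,2S'-1\}^ke^{2L}.$$
Since $at_j\le L/(2Ak)$, Cauchy's estimate bounds the remaining terms by
$$2\max\{1,2S'-1\}^ke^{2L}\sum_{l>L}(2A)^{-l}\le2\max\{1,2S'-1\}^ke^{-L}.$$
By (5), the expectation of this bound is at most $4e^{-L}$. Summing over $j$ proves (6).

**Removing inadmissible parameters.** Conditioning on admissibility would destroy the moment identities, so we interpolate instead. If $S>1/2$, keep the signs and consider $t_j(s)=1+s(t_j-1)$. This parameter is admissible for $0\le s\le1/(4S)$, and its data law is a polynomial of degree at most $k$ in $s$.

Lagrange interpolation at $s_l=l/(4kS)$, $0\le l\le k$, writes the law at $s=1$ as a signed combination of admissible laws. The coefficients sum to one, and their absolute sum is at most
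$$\sum_{l=0}^k\frac{(4kS)^k}{l!(k-l)!}\le(8eS)^k\le e^{8kS}.$$
Make this replacement for every inadmissible atom of $\mu$. We obtain a signed measure $\mu'$ on admissible parameters with
$$\mathbb P_{\mu'}=\mathbb P_\mu,\qquad \int v\,d\mu'=\int v\,d\mu,\qquad 1\le\|\mu'\|\le2.$$
The middle identity holds because $v$ depends only on the signs, and the last bound follows from (5).

Write the Jordan decomposition as $\mu'=\mu_1-\mu_2$. Define probability measures
$$\pi_+=\frac{\mu_1+\bar\mu_2}{\|\mu'\|},\qquad \pi_-=\bar\pi_+.$$
Their mean values are $\pm\bar v$, with $\bar v\ge ca^{\beta/d}$. Their data laws differ by $(\mathbb P_\mu-\mathbb P_{\bar\mu})/\|\mu'\|$.

Take $L=\min\{k+1,\lceil C\log(nk)\rceil\}$ with $C$ large. By (6), the $n$-fold laws have total variation distance at most $1/2$. Lemma B.1 gives $\mathfrak R_{n,k}\ge(c-Cn^{-1/2})a^{\beta/d}$, which proves (b). For $k\le n^\gamma$ we have $\log(nk)\asymp\log n$, which completes (3). ∎

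### B.4 Upper Bounds in Theorems 4.2 and 4.3

We may assume $\beta\le\alpha$, replacing $\beta$ by $\min\{\alpha,\beta\}$ for Theorem 4.3. Then $\|f\|_{C^\beta}\le C$.

On each dyadic cube, the polynomial Gram matrices for $\nu$ and Lebesgue measure are comparable. Thus $|K_j|\le C2^{dj}$, and $K_j(u,y)=0$ unless $u$ and $y$ share a cube. The projections are therefore uniformly bounded on $L^\infty$. Taylor's theorem gives, for $j>j_*$,
$$\|F_j\|_\infty\le C2^{-\beta j},\qquad\|\Delta_j\|_\infty\le C2^{-\alpha j}.\tag{7}$$
At the base level, $\|F_{j_*}\|_\infty\le C$ and $\|\Delta_{j_*}\|_\infty\le\|1-wp\|_\infty+C2^{-\alpha j_*}$. These constants do not depend on $j_*$.

If the pilot estimate uses level $j$, Hoeffding's inequality for its coefficients gives
$$\Pr\{\|1-wp\|_\infty>C(2^{-\alpha j}+t)\}\le C2^{dj}\exp(-ckt^22^{-2dj}).\tag{8}$$

**Lemma B.3.** *Given $w$, and for any chosen position $l^*\in\{0,\dots,m\}$, the estimator of the term $(j_0,\dots,j_m)$ has variance at most*
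$$\frac{C^{m+1}}b\prod_{l\ne l^*}\Big(1+\frac{2^{dj_l}}b\Big).$$
*The bound also holds if the factor at $l^*$ is summed over consecutive levels. The constant does not depend on $j_*$.*

*Proof.* The estimated factors are independent and have bounded means. The covariance function $\Gamma_l(u,u')$ of factor $l$ satisfies
$$|\Gamma_l(u,u')|\le\frac Cb\Big(1+\mathbb E|D_{j_l}(u,U)D_{j_l}(u',U)|\Big).$$
Hence $\|\Gamma_l\|_\infty\le C2^{dj_l}/b$. Since $\sup_y\int|D_j(u,y)|\,Q(du)\le C$, also $\iint|\Gamma_l|\,dQ\,dQ\le C/b$. The integral bound and the bound on the mean persist for a sum over consecutive levels, because the kernels telescope.

The covariance of the product expands over nonempty sets of positions. Positions in the set contribute $\Gamma_l$, and the others contribute products of means. In each summand, use the integral bound for one member of the set, choosing $l^*$ whenever it belongs to the set. Use the uniform bounds for all other positions. ∎

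In both constructions below, the estimated integrand is bounded by a fixed power of $nk$. Its integral can therefore be replaced by an average over polynomially many target draws, adding no bias and variance at most $1/(nk)$.

**Proof of the upper bound in Theorem 4.2.** Write $\varepsilon=\max_m\varepsilon_m$. We may assume that $k$ is large, since otherwise $n$ is bounded too.

Choose $2^{dj_*}\asymp k$. Apply (8) with $2^{dj}\asymp k^{1/4}$ and $t=k^{-1/8}$. Outside an event of probability $Ce^{-ck^{1/4}}$, we have $\sum_j\|\Delta_j\|_\infty\le Ck^{-c}$. Condition on such a pilot.

Since $\varepsilon_0\ge k^{-(1+1/\kappa)/2}$, there is a constant $m_0$ such that the terms of (2) with $m>m_0$ total $O(\varepsilon_0)$. Discard them, and use $m_0+1$ blocks of size $b\asymp k$. Keep the terms whose levels all equal $j_*$. Their total standard deviation is $O(k^{-1/2})$.

For every other term, list the levels exceeding $j_*$ as $i_0\ge i_1\ge\dots\ge i_q$. Each list arises from boundedly many terms. Define
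$$J_q=\frac{\log_2(nk^{q+1})}{2s_q+qd},\qquad y_l=i_l-J_q,\qquad Y=\sum_{l=1}^qy_l.$$
Then $\varepsilon_q=2^{-s_qJ_q}=(nk^{q+1})^{-1/2}2^{dqJ_q/2}$.

Because $\beta\le\alpha$, the product of the bounds (7) is largest when the $F$ factor has level $i_0$. Applying Lemma B.3 with $l^*$ at the highest level, we obtain
$$|\text{term}|\le C\varepsilon_q2^{-\beta y_0-\alpha Y},\qquad \operatorname{sd}(\text{its estimator})\le C\sqrt n\,\varepsilon_q2^{dY/2}.\tag{9}$$
Put $\tau=\beta/(2\alpha)$, and **keep the term exactly when $Y+\tau y_0\le0$.** All retained levels are $O(\log k)$.

*Bias.* For a discarded term, $Y+\tau y_0>0$ and $y_l\le y_0$. These imply $y_0>0$ and $|y_l|\le Cy_0$ for every $l$. There are at most $C(1+y_0)^q$ such lists for a given $i_0$. By (9), each contributes at most $C\varepsilon_q2^{-\beta y_0/2}$. Their total is $O(\varepsilon_q)$.

*Variance.* Consider a retained term with $q\ge1$. Then $Y\le0$, since $Y>0$ would force $y_0>0$. Also $y_0\le|Y|/\tau$, so $|y_l|\le C|Y|$ for every $l$. There are at most $C(1+|Y|)^{q+1}$ lists for each value of $Y$, and these values are spaced by integers. By (9), their standard deviations sum to $O(\sqrt n\,\varepsilon_q)$.

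For $q=0$, fix $m$ and the position of the level exceeding $j_*$. The retained levels are consecutive, so Lemma B.3 bounds the standard deviation of their sum by $Ck^{-1/2}=C\sqrt n\,\varepsilon_0$.

The exceptional pilot event is negligible because $|\widehat v|\le k^C$. Hence $|\mathbb E\widehat v-v|\le C\varepsilon$ and $\mathbb E(\widehat v-v)^2\le Cn\varepsilon^2$. Averaging over independent prompts gives error $O(\varepsilon)$. ∎

**Proof of Theorem 4.3(a).** We may assume that $n$ is large. Choose $0<\alpha'<\alpha$ and $d'>d$ with
$$\frac{\alpha'}{2\alpha'+d'}>\frac\alpha{2\alpha+d}-\eta.$$
Let $J=\lceil(\log_2n)/(2\alpha'+d')\rceil$ and $b=1$, and let $j_*\ge1$ be a large constant. Keep the terms with $j_0\le\alpha J/\beta$ and $j_1+\dots+j_m\le J$. This uses at most $J+1$ blocks, and $|\widehat v|\le n^C$ with $C$ independent of $A$.

By (8), a pilot at a suitable fixed level satisfies $\|1-wp\|_\infty\le2^{-\alpha j_*}$ except with probability $Cn^{-cA}$. This event is negligible for large $A$. Off it, $\|\Delta_j\|_\infty\le C2^{-\alpha j}$ for all $j\ge j_*$.

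Take $j_*$ so large that both sums in parentheses below are at most $1/2$. The bias is then at most
$$C2^{-\alpha J}+C2^{-\alpha'J}\sum_{m\ge0}\Big(C\sum_{j\ge j_*}2^{-(\alpha-\alpha')j}\Big)^m\le C'2^{-\alpha'J}.$$
Lemma B.3 with $l^*=0$ bounds the standard deviation by
$$CJ\,2^{d'J/2}\sum_{m\ge0}\Big(C\sum_{j\ge j_*}2^{-(d'-d)j/2}\Big)^m\le C'J\,2^{d'J/2}.$$
The average over prompts has error $O(n^{-\alpha'/(2\alpha'+d')}\log n)$, as required. ∎

### B.5 Lower Bounds in Theorems 4.2 and 4.3

Take $Q$ and $\nu$ uniform, and let $R\in\{\pm1\}$. Testing $r\equiv\pm c(nk)^{-1/2}$ with $p\equiv1$ gives $\mathfrak R_{n,k}\ge c\varepsilon_0$. Now let $m\ge1$.

**The priors.** Let $\psi_1,\psi_2,\psi_3$ be translates of a nonzero smooth function $0\le\psi\le1$, with disjoint supports inside $(0,1)^d$. Put $\varphi=\psi_1-(\psi_2+\psi_3)/2$, which has integral zero.

Partition $[0,1]^d$ into $M=h^{-d}$ cubes, and let $\varphi_B$ be $\varphi$ rescaled to the cube $B$. Independently on each cube, draw $m$ independent fair signs. Let $\xi$ be their average and $\zeta$ their product. Then
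$$\mathbb E\zeta\xi^l=0\qquad(0\le l<m).\tag{10}$$
With $\delta=c_0h^\alpha$ and $\rho=c_0h^\beta$, the priors $\pi_\pm$ set, on each cube,
$$p=1+\delta\xi\varphi_B,\qquad r=\pm\frac{\rho\zeta\varphi_B}{1+\delta\xi\varphi_B}.$$
After rescaling, $r/\rho$ has compact support and uniformly bounded derivatives of every fixed order. These parameters therefore lie in $\mathcal S$ for a small $c_0\le1/8$ independent of $m$, whatever the order of $\alpha$ and $\beta$.

**Separation.** Applying the fundamental theorem of calculus to each sign gives
$$\mathbb E[\zeta\Phi(\xi)]=m^{-m}\,\mathbb E\,\Phi^{(m)}(\tilde\xi)$$
for smooth $\Phi$, where $\tilde\xi$ is an average of $m$ independent uniform variables on $[-1,1]$. The mean value under $\pi_+$ is thus
$$\bar v=\rho(-\delta)^m\frac{m!}{m^m}\,\mathbb E\int\Big(\frac{\varphi}{1+\delta\tilde\xi\varphi}\Big)^{m+1}.$$
The integral is at least $[(8/9)^{m+1}-2(8/15)^{m+1}]\int\psi^{m+1}$. Consequently,
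$$|\bar v|\ge c^m\rho\delta^m,\tag{11}$$
with $c$ independent of $m$. Independence across cubes gives $\operatorname{Var}v\le1/M$.

**Information.** Every cube has behavior mass $1/M$. Given the assignment of responses to cubes, different cubes contribute independent data. If a cube contains $N$ responses, their density relative to uniform locations and fair labels is
$$\mathcal L_\pm=\mathbb E\prod_{l=1}^N\big[1+\varphi_B(U_l)(\delta\xi\pm\rho\zeta R_l)\big]\ge2^{-N}.$$
Expand the product into $3^N$ terms. A term contributes to $\mathcal L_+-\mathcal L_-$ only if it has an odd number of $\rho$ factors. By (10), it must then have at least $m$ factors $\delta$. Hence
$$|\mathcal L_+-\mathcal L_-|\le2\cdot3^N\rho\delta^m\,\mathbf 1\{N>m\}.$$
Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use $\Pr(N=l)\le(k/M)^l/l!$. If $k\le M$, the divergence for all $n$ prompts is at most
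$$4nM\rho^2\delta^{2m}\,\mathbb E\big[18^N\mathbf 1\{N>m\}\big]\le4e^{18}c_0^2\,nk^{m+1}h^{2s_m+md}.\tag{12}$$

**Theorem 4.2.** If $\varepsilon_m<\varepsilon_0$, there is nothing to prove. Otherwise, the identity $\varepsilon_m^2=\varepsilon_0^2(2^{dJ_m}/k)^m$ gives $2^{dJ_m}\ge k$.

Take $1/h=\lceil2^{J_m}\rceil$, so that $M\ge k$. For small $c_0$, (12) is at most $1/2$. Pinsker's inequality, Lemma B.1 and (11) give $\mathfrak R_{n,k}\ge c_m\varepsilon_m-\varepsilon_0$. Combining this with $\mathfrak R_{n,k}\ge c\varepsilon_0$ gives $\mathfrak R_{n,k}\ge c'_m\varepsilon_m$.

Finally, $\varepsilon_m\le k^{-(m+1)\alpha/(2\alpha+d)}$. When $k\ge n^\kappa$, only indices $m$ below a fixed constant can have $\varepsilon_m>\varepsilon_0$. This proves the lower bound in (4).

**Theorem 4.3.** If $k=n^{o(1)}$, then for every fixed $m$,
$$\mathfrak R_{n,k}\ge n^{-s_m/(2s_m+md)-o(1)}.$$
Letting $m$ increase and using part (a) proves (b).

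For (c), take $h=1$ and $m=k$. Since $N\le m$, the two data laws coincide. Lemma B.1 and (11) give the claim. ∎

### B.6 Proof of Corollary 4.4

The upper bounds follow from $\mathbb E|V_n-\mathbb Ev(\theta_x)|\le n^{-1/2}$.

For the lower bounds, divide $[0,1]$ into $N$ equal intervals and assign them independent parameters from $\pi_\pm$. As $N\to\infty$, the sampled prompts occupy distinct intervals with probability tending to one, and the population value tends to $\pm\bar v$ in mean. The proof of Lemma B.1 then gives the lower bound $|\bar v|/2$, so every construction above applies.

Finally, let each prompt have constant residual $1/2$ or $-1/2$, with the probability of the former equal to $1/2\pm c/\sqrt n$ under $\pi_\pm$. For small $c$, these priors satisfy the testing condition and give the additional lower bound of order $n^{-1/2}$. ∎
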